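# Divergences that admit the kernel trick for SVM with non-negative product features

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual support vector machine (SVM) measures the squared distance between two non-negative combinations of feature vectors. It has been proposed to replace this distance by another divergence, provided the kernel trick survives. We determine when it does, for coordinatewise divergences that satisfy a doubling condition and for finite non-negative tensor product features, such as those of polynomial kernels on non-negative data. One monotonicity condition decides the question. If it holds, a randomized polynomial-time algorithm selects polynomially many features that preserve the divergence to relative error $\varepsilon$. If it fails, no such selection exists in general, and under the non-uniform exponential time hypothesis no polynomial-time algorithm approximates the divergence. Among the $\beta$-divergences the condition holds exactly for $\beta\ge2$. Training is more restrictive: on product features it is NP-hard to approximate for every $\beta\neq2$, including the convex Kullback–Leibler case.

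## 1. Introduction

Support vector machines can work in feature spaces of exponential dimension because their objective depends only on inner products. Potluru, Plis, Mørup, Calhoun and Lane [1] wrote the dual problem as

$$\min_{\alpha\ge0}\ \tfrac12\|\Phi(X_A)\alpha_A-\Phi(X_B)\alpha_B\|^2-\sum_i\alpha_i, \tag{1}$$

where $A$ and $B$ are the two classes. This has the form of non-negative matrix factorization (NMF) [2], where least squares is often exchanged for a Bregman divergence [3, 4]. They suggested the same exchange for SVM, and noted that it is useful only if the divergence admits the kernel trick. They did not determine which divergences do.

Some non-Euclidean objectives can be kernelized by algebra. Tensor kernels handle even powers [5], and Bregman generators can be built from kernel mean embeddings [6]. Neither approach applies to general coordinatewise divergences of the kind used in NMF. In the negative direction, exact simulation of Winnow over monomial features is #P-hard [7].

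Approximation offers another route. Losses that depend on one linear form per feature can be sparsified when the features are listed explicitly [8, 9]. Euclidean norms of tensor products can be sketched factor by factor [10]. The total variation distance between two product distributions is #P-hard to compute [11] but can be approximated [12], in particular by sparsifying after each coordinate [13]. For losses such as $|u-v|^p$, our upper bounds can also be obtained by combining these ideas, and we claim no novelty for that case. A general divergence depends on two linear forms and on their difference.

In this paper we classify the coordinatewise divergences that satisfy a doubling condition, on finite non-negative product features. Up to logarithmic factors, the criterion is that $d(u,v)$ must not decrease when $u$, $v$ and $|u-v|$ all increase. The criterion is unconditional for feature selection. For arbitrary algorithms, its necessity uses a complexity hypothesis. Under that hypothesis we also classify the Bregman divergences with doubling curvature that can be trained to within a polynomial factor on separable data. They are exactly those whose curvature is constant up to logarithmic factors, and for them the ordinary SVM already achieves such a factor.

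## 2. Divergences

A *divergence* is a function $d:(0,\infty)^2\to[0,\infty)$ that vanishes exactly when $u=v$. The divergence is fixed throughout, and constants and polynomials may depend on it.

We call $d$ *regular* if there are constants $K,\kappa$ such that, for all $\lambda\ge1$,

$$d(u,v)\le K\lambda^\kappa d(u',v')\quad\text{whenever}\quad \frac u{u'},\ \frac v{v'},\ \frac{u-v}{u'-v'}\in[1/\lambda,\lambda]. \tag{2}$$

Similarly, a positive function $h$ on $(0,\infty)$ is *doubling* if $h(s)\le K\lambda^\kappa h(s')$ whenever $s/s'\in[1/\lambda,\lambda]$.

The Bregman divergence whose generator $g$ has continuous second derivative $h>0$ is

$$d(u,v)=g(u)-g(v)-g'(v)(u-v)=(u-v)^2\int_0^1(1-\theta)\,h(\theta u+(1-\theta)v)\,d\theta. \tag{3}$$

It is regular when $h$ is doubling. The choice $h(s)=s^{\beta-2}$ gives the $\beta$-divergence $d_\beta$, which is least squares for $\beta=2$, Kullback–Leibler (KL) for $\beta=1$ and Itakura–Saito for $\beta=0$.

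Applying (3) to $f$ shows that the $f$-divergence $vf(u/v)$, with $f(1)=f'(1)=0$, is regular when $f''$ is continuous and doubling. This covers the squared Hellinger, Jensen–Shannon and $\chi^2$ divergences. The losses $|u-v|^p$ and the Huber loss are regular as well.

Let $R(L)$ be the supremum of $d(u,v)/d(u',v')$ subject to

$$u\le u',\qquad v\le v',\qquad |u-v|\le|u'-v'|, \tag{4}$$

with all six quantities in $[2^{-L},2^L]$. We call $d$ **almost monotone** if $R(L)$ is bounded by a polynomial in $L$. Regularity alone gives only $R(L)\le2^{O(L)}$, by comparison with $d(2,1)$ and $d(1,2)$.

Finally, $d$ is *locally quadratic with curvature $h$* if the following hold:

- $h$ is doubling;
- $d(u,v)$ does not decrease when either argument moves away from the other;
- $d(u,v)$ is within a constant factor of $h(v)(u-v)^2$ when $u/v\in[1/2,2]$.

The Bregman divergences above have curvature $g''$, and the $f$-divergences above have curvature $1/s$.

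## 3. SVM with a divergence

The data are $n$ labelled points with *product features*

$$\Phi(x_i)=\phi_1(x_i)\otimes\dots\otimes\phi_m(x_i),\qquad \phi_l(x_i)\in\mathbb Q_{\ge0}^{q_l}.$$

The input lists the factors, and *size* means bit length. The kernel $\prod_l\langle\phi_l(x),\phi_l(x')\rangle$ is non-negative and easy to compute, although the feature set $Z=[q_1]\times\dots\times[q_m]$ can be exponentially large. The polynomial kernel of degree $m$ on non-negative data is the case $\phi_l(x)=x$.

For $\alpha\ge0$ put

$$U=\sum_{i\in A}\alpha_i\Phi(x_i),\qquad V=\sum_{i\in B}\alpha_i\Phi(x_i),\qquad D(\alpha)=\sum_{z\in Z}d(U_z,V_z).$$

We call $\alpha$ *admissible* if all entries of $U$ and $V$ are positive. We assume that some $\alpha$ is admissible, in which case every positive $\alpha$ is.

*Evaluation* is the problem of computing $D(\alpha)$. *Training* is the problem

$$\delta=\inf\Big\{D(\alpha):\ \alpha\text{ admissible},\ \sum_i\alpha_i=1\Big\}. \tag{5}$$

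We write $\delta_2$ for the least squares value and call the data *separable* if $\delta_2>0$. In that case $\delta_2$ is half the squared margin.

Problem (5) is the normalized form of the proposal in [1]. If $d$ is homogeneous of degree $\beta>1$, optimizing over the scale of $\alpha$ gives

$$\inf_\alpha\Big(D(\alpha)-\sum_i\alpha_i\Big)=-(1-1/\beta)(\beta\delta)^{-1/(\beta-1)}.$$

For $\beta=1$ the left side is finite exactly when $\delta\ge1$. For $\beta<1$ it is never finite.

## 4. Sampling algorithm

A set of features $Z'\subseteq Z$ with weights $w>0$ defines

$$\tilde D(\alpha)=\sum_{z\in Z'}w(z)\,d(U_z,V_z).$$

This is a weighted NMF objective with an explicit data matrix.

**Theorem 1.** *For a regular divergence the following are equivalent.*

*(a) $d$ is almost monotone.*

*(b) Every data set of size at most $N$ has a weighted set of $\mathrm{poly}(N)$ features with $D(\alpha)/2\le\tilde D(\alpha)\le2D(\alpha)$ for all admissible $\alpha$ of size at most $N$.*

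*(c) There is a randomized algorithm which, given $N$, data of size at most $N$ and $\varepsilon\in(0,1/2]$, runs in time $\mathrm{poly}(N,1/\varepsilon)$. With probability at least $3/4$ it returns a weighted set of features such that $|\tilde D(\alpha)-D(\alpha)|\le\varepsilon D(\alpha)$ simultaneously for all admissible $\alpha$ of size at most $N$.*

The error in (c) is relative, however closely $U$ and $V$ cancel. The algorithm rests on the following lemma, which is where non-negativity is used.

**Lemma 1.** *Let $P$ be a nonempty finite family of vectors in $\mathbb Q_{\ge0}^n$ whose nonzero entries lie in $[2^{-N},2^N]$. One can find in polynomial time a subfamily $P'$ of at most $n^3(2N+2)^2$ members with the following property. For all $a\in P$ and $p,p'\in\mathbb R^n_{\ge0}$, a single $b\in P'$ satisfies*

$$\langle p,a\rangle\le2n\langle p,b\rangle,\qquad \langle p',a\rangle\le2n\langle p',b\rangle,\qquad |\langle p-p',a\rangle|\le2n|\langle p-p',b\rangle|.$$

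The algorithm builds features one factor at a time. A prefix $\zeta=(z_1,\dots,z_l)$ has the vector $a(\zeta)\in\mathbb Q^n_{\ge0}$ with entries $a_i(\zeta)=\prod_{j\le l}\phi_j(x_i)_{z_j}$. Let $Z_0$ consist of the empty prefix with weight 1. Given a parameter $\tau$, repeat the following for $l=1,\dots,m$.

1. Extend each prefix in $Z_{l-1}$ in all $q_l$ ways, copying its weight.
2. Group the extended prefixes by weight. Split each group into layers: layer 1 is the subfamily given by Lemma 1, layer 2 is the subfamily it gives for the remainder, and so on.
3. Keep each prefix in layer $t$ independently with probability $\pi_t$, the least power of two that is at least $\min(1,\tau/t)$. Divide its weight by $\pi_t$. The kept prefixes form $Z_l$.

The output is $Z_m$. The algorithm never looks at $\alpha$, and it depends on $d$ only through $\tau$. Step 3 is sensitivity sampling [14], and the use of layers to bound sensitivities is due to Varadarajan and Xiao [15]. Proofs are in the appendix.

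## 5. Hardness of evaluation

When monotonicity fails, algorithms other than feature selection do no better. We use the following non-uniform form of the exponential time hypothesis [16].

**(H)** There is $c>0$ such that, for all large $k$, deciding 3-SAT on $k$ variables requires circuits of size $2^{ck}$.

A *witness of strength $r$* is a quadruple $(u,v,u',v')$ of positive rationals with

$$u\le u',\qquad v\le v',\qquad 0<2|u-v|\le|u'-v'|,\qquad d(u,v)\ge r\,d(u',v').$$

**Theorem 2.** *Let $d$ be regular and not almost monotone.*

*(i) Under (H), no randomized polynomial-time algorithm approximates $D(\alpha)$ within a factor 2.*

*(ii) Suppose witnesses of strength $2^j$ can be computed in time $\mathrm{poly}(j)$. Then, for some $c>0$, approximating $D(\alpha)$ within a factor $2^{N^c}$ on inputs of size $N$ is NP-hard. This holds when all $q_l=2$. It also holds for polynomial kernels of even degree on $0/1$ data, with the degree part of the input.*

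For a Bregman divergence with doubling $h$ the criterion takes a simple form:

$$d\text{ is almost monotone}\iff h(s)\le\mathrm{poly}(L)\,h(s')\ \text{ for }2^{-L}\le s\le s'\le2^L. \tag{6}$$

The condition on $h$ is sufficient by (3). It is necessary because $d(2s,s)$ and $d(s'+s,s')$ are of order $s^2h(s)$ and $s^2h(s')$.

Now let $d$ be regular and locally quadratic with curvature $s^{\beta-2}$, where $\beta<2$. For $s\le1/2$, the quadruple $(2s,s,1+2s,1)$ is a witness of strength $\Omega(s^{\beta-2})$. Part (ii) therefore applies to the KL, Itakura–Saito, squared Hellinger, Jensen–Shannon and $\chi^2$ divergences.

For the four $f$-divergences in this list, hardness persists when $U$ and $V$ are mixtures of product probability distributions. To see this, add one binary factor and compare the concatenations $(U,V)$ and $(V,U)$. They have the same mass, which is easy to compute, so both can be normalized. This replaces $d$ by $d(u,v)+d(v,u)$, which is again regular with curvature $1/s$.

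## 6. Training

Training *within a factor $\Gamma$* can mean either of two tasks. One is to return a number in $[\delta/\Gamma,\Gamma\delta]$. The other is to return a feasible $\alpha$ for (5) with $D(\alpha)\le\Gamma\delta$. We call $h$ *flat* if $h(s)\le\mathrm{poly}(L)\,h(s')$ for all $s,s'\in[2^{-L},2^L]$.

**Theorem 3.** *Let $d$ be locally quadratic with curvature $h$, and consider separable data of size $N$ with product features.*

*(i) If $h(s)=s^{\beta-2}$ with $\beta\ne2$, both tasks are NP-hard for $\Gamma=2^{N^c}$, for some $c>0$. For $\beta>2$ this holds already with $m=1$.*

*(ii) If $h$ is not flat and (H) holds, neither task can be solved in randomized polynomial time for any polynomial $\Gamma$.*

*(iii) If $d$ is a Bregman divergence and $h$ is flat, the ordinary SVM solves both tasks in polynomial time for some polynomial $\Gamma$.*

There are two different obstacles. When the curvature decreases, the objective can be dominated by rare features at which $U$ and $V$ are both small, and finding those features is a satisfiability problem. This occurs for KL even though (5) is then convex. When the curvature increases, evaluation is easy, but the objective can enforce constraints of the form $\alpha_i\alpha_j=0$.

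Divergences that depend only on $|u-v|$ can avoid both obstacles.

**Theorem 4.** *Let $d(u,v)=\psi(|u-v|)$, where $\psi$ is convex, $\psi(0)=0$, and $\psi$ is doubling on $(0,\infty)$. Assume $\psi$ can be computed to any given number of bits in polynomial time. On data of size at most $N$, a randomized algorithm running in time $\mathrm{poly}(N,1/\varepsilon)$ returns, with probability at least $3/4$, a feasible $\alpha$ with $D(\alpha)\le(1+\varepsilon)\delta+2^{-N}$.*

This covers the Huber loss and $|u-v|^p$ for rational $p\ge1$. It needs no lower bound on the margin.

## 7. The β-divergences

Two further notions of evaluation complete the picture for the family most used in NMF. *Exact* evaluation asks for a given number of bits of $D(\alpha)$, in time polynomial in that number. *Additive* evaluation allows the error $\varepsilon\sum_z(U_z+V_z)^\beta$, in time polynomial in $1/\varepsilon$.

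**Proposition 5.** *Fix a rational $\beta$. Exact evaluation takes polynomial time for integers $\beta\ge2$, and is #P-hard for all other $\beta>2$. Additive evaluation takes randomized polynomial time for $\beta\ge1$, and is NP-hard for $\beta<1$.*

| $\beta$ | Additive | Relative | Exact | Training |
|---|---|---|---|---|
| $\beta<1$ | NP-hard | NP-hard | NP-hard | NP-hard |
| $1\le\beta<2$ | easy | NP-hard | NP-hard | NP-hard |
| $\beta=2$ | easy | easy | easy | easy |
| $\beta>2$, not an integer | easy | easy | #P-hard | NP-hard |
| $\beta=3,4,\dots$ | easy | easy | easy | NP-hard |

*Table 1. Evaluation and training with $d_\beta$ on product features, for fixed rational $\beta$. "Easy" means randomized polynomial time.*

## 8. Conclusions

On non-negative product features, a regular divergence admits polynomial feature selection exactly when it is almost monotone. Under (H), no other method reaches a larger class. Under the same hypothesis, least squares is the only Bregman divergence with doubling curvature that can be trained within a polynomial factor, up to logarithmic factors in the curvature. Norm-like losses remain tractable.

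These are worst-case results, and we have not optimized the polynomials. The hard KL instances have very small divergence, so they do not exclude useful algorithms on well separated data. The continuous feature map of the Gaussian kernel is not covered. Whether KL admits a relative-error kernel trick for that map is a natural next question.

## Appendix

### A. Proof of Lemma 1

For each pair $(i,j)\in[n]^2$, partition $P$ into cells according to $(\lfloor\log_2a_i\rfloor,\lfloor\log_2a_j\rfloor)$, with $\log_20=-\infty$. Each pair gives at most $(2N+2)^2$ cells.

In every nonempty cell choose a *barycentric spanner* [17]. This is a set of at most $n$ members such that every member of the cell is a linear combination of them with coefficients in $[-2,2]$. If the cell contains only zero vectors, take any one. Otherwise start from a basis, and swap in any vector that has a coefficient larger than 2 in absolute value. Each swap at least doubles the volume of the basis. The squared volume is a positive rational of polynomial size, so there are polynomially many swaps. Let $P'$ be the union of the spanners.

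Given $a,p,p'$, choose $i$ maximizing $p_ia_i$ and $j$ maximizing $p'_ja_j$. Take the spanner of the $(i,j)$-cell containing $a$, and let $b$ be a member maximizing $|\langle p-p',b\rangle|$. The spanner property gives the third inequality. Since $a$ and $b$ share a cell,

$$\langle p,a\rangle\le np_ia_i\le2np_ib_i\le2n\langle p,b\rangle.$$

The same argument with $j$ applies to $p'$. ∎

### B. Proof of Theorem 1

**(a) implies (c).** Fix an admissible $\alpha$ of size at most $N$, and write $d_z=d(U_z,V_z)$. The product of all denominators in the data and in $\alpha$ is at most $2^{2N}$. Hence $U_z$, $V_z$ and every nonzero $|U_z-V_z|$ lie in $[2^{-2N},n2^{2N}]$. Also $n\le N$ and $|Z|\le2^N$. Let $\Lambda$ be a polynomial in $N$ with $\Lambda\ge R(6N)K(2n)^\kappa$.

*Domination.* Fix a step $l$ and a suffix $y=(z_{l+1},\dots,z_m)$. There are $p,p'\ge0$ such that $U_{\zeta y}=\langle p,a(\zeta)\rangle$ and $V_{\zeta y}=\langle p',a(\zeta)\rangle$ for every prefix $\zeta$ of length $l$.

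Suppose $\zeta$ lies in layer $t$ of its group. It was still present when each of the layers $1,\dots,t$ was formed. By Lemma 1, each of these layers contains a prefix $\zeta'$ such that $(U_{\zeta y},V_{\zeta y})$ and $(2nU_{\zeta'y},2nV_{\zeta'y})$ satisfy (4). Either $d_{\zeta y}=0$, or the definition of $R$ and (2) apply. In both cases $d_{\zeta y}\le\Lambda d_{\zeta'y}$. Summing over the $t$ layers gives

$$t\,d_{\zeta y}\le\Lambda\sum_{\zeta'\text{ in the group of }\zeta}d_{\zeta'y}. \tag{7}$$

*Accuracy.* Put $F(\zeta)=\sum_yd_{\zeta y}$ and $D_l=\sum_{\zeta\in Z_l}w(\zeta)F(\zeta)$. Then $D_0=D(\alpha)$ and $D_m=\tilde D(\alpha)$. Step 1 preserves this weighted sum. Weights are constant on a group, so summing (7) over $y$ shows that, before sampling,

$$w(\zeta)F(\zeta)\le\Lambda D_{l-1}/t.$$

Given $Z_{l-1}$, the quantity $D_l$ is a sum of independent non-negative variables with total mean $D_{l-1}$. Each non-constant variable has $\pi_t\ge\tau/t$, so it is at most $\Lambda D_{l-1}/\tau$. Bernstein's inequality gives

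$$\Pr\Big[|D_l-D_{l-1}|>\frac{\varepsilon}{2m}D_{l-1}\Big]\le2\exp\Big(-\frac{\varepsilon^2\tau}{12m^2\Lambda}\Big).$$

Take $\tau=\lceil12m^2\Lambda\varepsilon^{-2}\ln(m2^{N+6})\rceil$. There are at most $2^{N+1}$ vectors $\alpha$ of size at most $N$. So with probability at least $15/16$, none of these events occurs for any $\alpha$ or $l$. Then $\tilde D(\alpha)$ lies between $(1-\varepsilon/2m)^mD(\alpha)$ and $(1+\varepsilon/2m)^mD(\alpha)$, and hence within $\varepsilon D(\alpha)$ of $D(\alpha)$.

*Running time.* The expected total weight of $Z_l$ is $q_1\cdots q_l\le|Z|$. With probability at least $15/16$, all these totals are at most $16m|Z|$. Weights are powers of two and at least 1, so there are $O(N)$ groups as long as this bound holds.

Each layer has at most $n^3(2N+2)^2$ members, and $\sum_{t\le|Z|}\pi_t\le2\tau(1+N)$. Thus, if the weight bound holds at step $l-1$, the conditional expectation of $|Z_l|$ is at most some $\sigma=O(n^3N^4\tau)$.

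Stop the algorithm if a total weight exceeds $16m|Z|$ or if some $|Z_l|$ exceeds $16m\sigma$. It then runs in polynomial time. By Markov's inequality it succeeds with probability at least $13/16$.

**(c) implies (b).** Take $\varepsilon=1/2$.

**(b) implies (a).** Suppose $R$ is not polynomially bounded. Take a quadruple with ratio at least $R(L)/2$, round its entries to the nearest multiples of $2^{-L-3}$, and multiply $u',v'$ by 4. Rounding changes each of the six quantities in (4) by a factor in $[7/8,9/8]$. By (2), the result is a witness of size $O(L)$ and strength $\Omega(R(L))$. So for infinitely many $L$ there is a witness of size $O(L)$ and strength $4^k$, where

$$k=O(L),\qquad k/\log L\to\infty. \tag{8}$$

For any witness write $d'=d(u',v')$. For $1\le j\le e$, the three ratios in (2) between $(u+ju',v+jv')$ and $(u',v')$ lie in $[1/2,e+1]$. Therefore

$$0<d(u+ju',v+jv')\le K(e+1)^\kappa d'\qquad(1\le j\le e). \tag{9}$$

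Let $Z=\{0,1\}^k$. Put in each class the all-ones vector and the indicators of the $2k$ events $z_l=0$ and $z_l=1$. All are product vectors. Give the all-ones vector coefficient $u$ in $A$ and $v$ in $B$. To *switch on* an indicator, give it coefficient $u'$ in $A$ and $v'$ in $B$. The other indicators get coefficient 0. Then

$$(U_z,V_z)=(u+j(z)u',\ v+j(z)v'), \tag{10}$$

where $j(z)$ counts the switched-on indicators that equal 1 at $z$. All sizes are $O(L^2)$.

Consider a weighted set as in (b). Switching on both indicators of $z_1$ makes $j\equiv1$, so the total weight is at most $2^{k+1}$.

Suppose the set omits some $y\in Z$. Switch on the indicators of $z_l\ne y_l$ for all $l$. Then $j(z)=0$ only at $z=y$, so $D\ge4^kd'$. By (9), however, $\tilde D\le2^{k+1}K(k+1)^\kappa d'$. This is a contradiction for large $k$. All $2^k$ features are therefore needed, and by (8) this number is superpolynomial in $L$. ∎

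### C. Proof of Theorem 2

Take a 3-CNF formula with $k$ variables and $e=O(k^3)$ clauses. The indicator that a given clause is violated is a product vector on $\{0,1\}^k$. Put these indicators and the all-ones vector in both classes, and switch all the indicators on. Then (10) holds with $j(z)$ the number of violated clauses. With a witness of strength $4^k$, (9) gives

$$D\ge4^kd'\ \text{ if the formula is satisfiable},\qquad D\le2^kK(e+1)^\kappa d'\ \text{ otherwise}.$$

For (i), use the witnesses from (8). Hard-wire the witness and a separating threshold into the supposed algorithm. Reduce its error by repetition, and fix random bits that work for all formulas on $k$ variables. This gives circuits of size $\mathrm{poly}(k,L)=2^{o(k)}$ for infinitely many $k$, contradicting (H).

For (ii), the witness can be computed and $N=\mathrm{poly}(k)$. The gap $2^k/\mathrm{poly}(k)$ proves the claim for $q_l=2$.

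For polynomial kernels, ask whether a graph with $\nu$ vertices and $e$ edges has a vertex cover of size at most $m$, where $m\le\nu$. We may assume $m$ is even, since we can add a disjoint edge and increase $m$ by one. Use $\Phi(x)=x^{\otimes m}$. Put in both classes the all-ones point and, for each edge, the $0/1$ point that vanishes exactly at its two endpoints.

With the same coefficients as before, (10) holds on $Z=[\nu]^m$. Now $j(z)$ is the number of edges that the tuple $z$ fails to cover. So $D\ge rd'$ if a cover exists, and $D\le\nu^mK(e+1)^\kappa d'$ otherwise. Take $r=2^{\nu^2}$. ∎

### D. Proof of Theorem 3

Let $x$ be either argument of $d(u,v)$. Move the other argument towards $x$ until it is within $x/2$ of it. Since $d$ is locally quadratic, this gives a constant $c_0>0$ with

$$d(u,v)\ge c_0\,h(x)\min(|u-v|,x)^2\qquad(x\in\{u,v\}). \tag{11}$$

We reduce from 3-SAT on $k$ variables, with three distinct variables in each clause. The symbols $\lesssim$ and $\gtrsim$ hide factors polynomial in $k$.

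Put $\rho=2^k$. Suppose we have powers of two $s\le S$ in $[2^{-L},2^L]$ such that $h(s)$ and $h(S)$ differ by a factor of at least $\rho^4$. Choose a power of two $t$, of size $O(L+k)$, with

$$\rho t\le s,\qquad t^2\max(h(s),h(S))\le1.$$

We may replace the constraint $\sum\alpha_i=1$ by $\sum\alpha_i=M$, because this amounts to multiplying the first factor of every point by $M$. Below, $\alpha$ denotes coefficients in class $A$ and $\alpha'$ those in class $B$.

**Case 1: $h(s)\ge\rho^4h(S)$.** Let the formula have $e$ clauses. A feature is a pair consisting of a *block* and an assignment $y\in\{0,1\}^k$. Every data point is a vector indexed by blocks, tensored with a product function of $y$.

For a clause $C$ and $\sigma\in\{0,1\}^3$, let $T_{C\sigma}(y)$ indicate that $y$ equals $\sigma$ on the variables of $C$. Write $*$ for the pattern that violates $C$. Each class has the following points:

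- one point with $y$-part 1, with coefficient $\alpha_0$ or $\alpha'_0$;
- for each $C,\sigma$, one point with $y$-part $T_{C\sigma}$, with coefficient $\alpha_{C\sigma}$ or $\alpha'_{C\sigma}$.

Class $A$ has two more points with $y$-part 1, with coefficients $\xi_1$ and $\xi_2$.

We specify the first factors by listing $(U,V)$ in each block. The *tie blocks* are

$$(\alpha_0,\alpha'_0),\qquad(\xi_1+\xi_2,\alpha'_0),\qquad\Big(\alpha_0,\sum_\sigma\alpha'_{C\sigma}T_{C\sigma}\Big),\qquad\Big(\sum_\sigma\alpha_{C\sigma}T_{C\sigma},\alpha'_0\Big),$$

the last two for every clause $C$. For each $\theta\in\{0,1\}$ there is a *test block*

$$\Big(s\alpha_0+\theta t\xi_1+S\sum_C\alpha_{C*}T_{C*},\ \ s\alpha'_0+S\sum_C\alpha'_{C*}T_{C*}\Big)$$

and a *reference block*

$$(S\alpha_0+\theta\rho t\xi_2,\ S\alpha'_0).$$

If $U=V$, then $\xi_1=\xi_2=0$, and the ties force all coefficients to vanish. So the data are separable. Take $M=16e+3$ and put $E=t^2h(S)$. Note that $\rho^4E\le1$.

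*Upper bounds.* Set all coefficients other than $\xi_1,\xi_2$ to 1. With $(\xi_1,\xi_2)=(0,1)$, only one reference block contributes. With $(\xi_1,\xi_2)=(1,0)$, only one test block contributes. If the formula is unsatisfiable, that block has $V\in[S,(e+1)S]$ for every $y$. Hence

$$\delta\lesssim2^k\rho^2E\ \text{ always},\qquad\delta\lesssim2^kE\ \text{ if the formula is unsatisfiable}. \tag{12}$$

*Lower bounds.* Take any feasible coefficients, and treat $\xi_1+\xi_2$ as one node. The pairs compared in the tie blocks form a tree of diameter 3 on $M$ nodes. The largest node value lies in $[1,M]$.

Suppose some edge has a ratio outside $[1/2,2]$. Take such an edge nearest to the largest node. Its nearer endpoint has a value in $[1/4,M]$, so (11) gives $D\gtrsim1\ge\rho^4E$.

Otherwise all node values lie in $[1/8,M]$, and $\max(\xi_1,\xi_2)\ge1/16$.

- Let $\xi_2\ge\xi_1$. The two reference blocks have the same $V$, and their values of $U$ differ by at least $\rho t/16$. One of them has $|U-V|\ge\rho t/32$. By (11) with $x=S\alpha'_0$, we get $D\gtrsim\rho^2E$.
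- Let $\xi_1>\xi_2$, and let $y$ satisfy the formula. At $y$ both test blocks have $V=s\alpha'_0$, and one has $|U-V|\ge t/32$. By (11), $D\gtrsim t^2h(s)\ge\rho^4E$.

For a satisfiable formula it follows that $\delta\gtrsim\rho^2E$. Together with (12), this gives a gap of $2^k/\mathrm{poly}(k)$ in the value. Moreover, if $\Gamma$ is below a threshold of that order, any feasible point with $D\le\Gamma\delta$ has $\xi_2\ge\xi_1$ exactly when the formula is satisfiable. So either task decides satisfiability.

**Case 2: $h(S)\ge\rho^4h(s)$.** Convert the formula in polynomial time to positive one-in-three SAT [18]. An instance is a list of triples of distinct variables, and a solution makes exactly one variable in each triple true. We may assume that every variable occurs in a triple.

Each class has one point for the index 0 and one for each variable. Take $m=1$ and $M=n$. The tie features are

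$$(\alpha_0,\alpha'_0),\qquad(\alpha_0+\alpha_i,\ \alpha'_0+\alpha'_i),\qquad(\alpha_i+\alpha_j+\alpha_l,\ \alpha'_0),$$

for every variable $i$ and every triple $\{i,j,l\}$, respectively. For each ordered pair $i\ne j$ within a triple, and each $\theta\in\{0,1\}$, there is a test feature

$$(s\alpha_0+S\alpha_i+\theta t\alpha_j,\ \ s\alpha'_0+S\alpha'_i).$$

If $U=V$, then $\alpha_j=0$ for every variable, and the ties force the other coefficients to vanish. So the data are separable.

Given a solution, assign a common value $\lambda$ to the index 0 and the true variables in both classes, and 0 to the rest. The normalization gives $\lambda\in[1,n]$. Every feature with $U\ne V$ equals $(\lambda(s+t),\lambda s)$. Thus $\delta\lesssim t^2h(s)$.

Conversely, take feasible coefficients for which the set of variables $\{i:\alpha_i>1/10\}$ is not a solution. We claim that $D\gtrsim t^2h(S)$. If some tie has $|U-V|>1/20$, then (11) with $x=\max(U,V)$ gives $D\gtrsim1$, which proves the claim.

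Otherwise every coefficient is at most $\alpha'_0+3/20$. Since the largest is at least 1, we have $\alpha'_0\ge17/20$, and every triple has sum at least $4/5$. Each triple therefore contains a variable with $\alpha_i>1/10$. As these variables do not form a solution, some triple contains two of them, say $i$ and $j$.

The two test features of $(i,j)$ have the same $V$. Their values of $U$ lie in $[S/10,nS]$ and differ by at least $t/10$. Now (11) with $x=U$ proves the claim. So either task decides the instance, with a gap of $\rho^4/\mathrm{poly}(k)$.

**Parts (i) and (ii).** For $h(s)=s^{\beta-2}$, take $S=1$ and $s=2^{-c_1k}$, where $c_1$ is an integer with $c_1|\beta-2|\ge4$. Case 1 applies for $\beta<2$ and Case 2 for $\beta>2$. Since $N=\mathrm{poly}(k)$, part (i) follows.

If $h$ is not flat, suitable $s,S$ exist for infinitely many pairs $(k,L)$ satisfying (8). Rounding them to powers of two costs only a constant factor, because $h$ is doubling. Then $N=2^{o(k)}$, so $\Gamma^2$ is eventually below the gap for every polynomial $\Gamma$. Hard-wiring as in Appendix C contradicts (H).

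**Part (iii).** The value $\delta_2$ is the optimum of a rational convex quadratic program in the kernel matrix. An optimal point can be found in polynomial time [19], and so $\delta_2\ge2^{-\mathrm{poly}(N)}$.

Mix this point with a tiny multiple of the uniform vector. This gives a positive feasible $\alpha$ of polynomial size whose least squares value is at most $2\delta_2$. Its entries $U_z,V_z$ lie in $[2^{-\mathrm{poly}(N)},2^N]$. By (3) and flatness, $D(\alpha)\le\mathrm{poly}(N)\,\delta_2$.

For the lower bound, take any feasible $\alpha$ and put $\eta^2=\delta_2/|Z|$. Features with $|U_z-V_z|\le\eta$ contribute at most $\delta_2/2$ to the least squares objective. For every other feature, restrict the integral in (3) to $\theta\in[1/4,3/4]$. The argument of $h$ then lies in $[\eta/4,2^N]$, so $d(U_z,V_z)\ge(U_z-V_z)^2/\mathrm{poly}(N)$. Summing gives $\delta\ge\delta_2/\mathrm{poly}(N)$. ∎

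### E. Proof of Theorem 4

We may assume $\varepsilon\le1$. The function $\psi$ is increasing and doubling, so $d$ is regular and $R(L)\le1$.

The sampling algorithm returns total weight at most $16m|Z|$. By convexity, the slope of $\psi$ on $[0,2^N]$ is at most $\psi(2^{N+1})/2^N\le2^{O(N)}$. Hence $D$ and $\tilde D$ extend to convex functions on the closed simplex with Lipschitz constant $2^{O(N)}$. The minimum of $D$ there is $\delta$.

For any constant $c$, the positive rational points of some size $N'=\mathrm{poly}(N)$ are $2^{-cN}$-dense in the simplex. Apply Theorem 1(c) with size bound $N'$ and accuracy $\varepsilon/3$. For large enough $c$ we obtain

$$|\tilde D-D|\le\tfrac{\varepsilon}{3}D+2^{-N-3}$$

on the whole simplex. The ellipsoid method [20], followed by a small perturbation, finds in polynomial time a positive feasible $\alpha$ that minimizes $\tilde D$ to within $2^{-N-3}$. Then

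$$(1-\varepsilon/3)D(\alpha)\le(1+\varepsilon/3)\delta+3\cdot2^{-N-3},$$

which implies the claim. ∎

### F. Proof of Proposition 5

*Exact evaluation.* For an integer $\beta\ge2$, $d_\beta$ is a homogeneous polynomial of degree $\beta$. Expanding $D$ gives $O(n^\beta)$ sums of the form $\sum_z\prod_{j=1}^\beta\Phi(x_{i_j})_z$. Each of these factorizes over $l$, as for tensor kernels [5].

Now let $\beta>2$ be a non-integer. Use the formula construction of Appendix C with $(u,v,u',v')=(2,1,2t,t)$. Let $n_j$ be the number of assignments that violate exactly $j$ clauses. For $t\ge2$, the binomial expansion gives

$$\frac{D}{d_\beta(2,1)}=\sum_jn_j(1+jt)^\beta=n_0+\sum_{i=0}^{\lfloor\beta\rfloor}c_it^{\beta-i}+O\big(2^kt^{\beta-\lceil\beta\rceil}\big),$$

with $c_i$ independent of $t$. Let $\mathcal E$ be the substitution $t\mapsto2t$. The operator $\prod_{i=0}^{\lfloor\beta\rfloor}(\mathcal E-2^{\beta-i})$ annihilates the middle sum. It multiplies $n_0$ by the nonzero constant $\prod_i(1-2^{\beta-i})$. So a constant number of evaluations, with $t=2^{O(k)}$ and polynomially many bits, determine the number $n_0$ of satisfying assignments. Computing this number is #P-hard.

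*Additive evaluation.* For $\beta\ge1$ put $G_z=\sum_i(\alpha_i\Phi(x_i)_z)^\beta$ and $G=\sum_zG_z$. Then

$$G_z\le(U_z+V_z)^\beta\le n^{\beta-1}G_z,\qquad d_\beta(U_z,V_z)\le O(N)\,(U_z+V_z)^\beta.$$

The factor $N$ accounts for the logarithm when $\beta=1$. The distribution $G_z/G$ is a mixture of $n$ product distributions, so it can be sampled. Rounding the factors to rationals changes these bounds only by constants. The estimator $G\,d_\beta(U_z,V_z)/G_z$ is unbiased and at most $O(Nn^{\beta-1})G$. By Hoeffding's inequality, polynomially many samples suffice.

For $\beta<1$, use the formula construction of Appendix C with the witness $(1,\eta,3,1)$, where $\eta\le1/4$. Here

$$d_\beta(1,\eta)\ge\tfrac12\int_\eta^{2\eta}s^{\beta-2}\,ds=\Omega(\eta^{\beta-1}).$$

Every $U_z+V_z$ lies in $[1,4e+2]$, so the allowed error for $\varepsilon=1$ is at most $2^k\mathrm{poly}(k)$. An unsatisfiable formula has $D\le2^k\mathrm{poly}(k)$, while a satisfiable one has $D=\Omega(\eta^{\beta-1})$. A suitable $\eta=2^{-O(k)}$ separates the two cases. ∎
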